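# The Price of Prime Quantization: Collision Lower Bounds from the Variance of Prime Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Prime quantization rounds each pixel to an adjacent prime below $N=10^k$. It was proposed for adversarial detection because it absorbs small perturbations while rarely making two images collide. We prove a limit on how far this guarantee can be improved. For every key and every fixed square-integrable pixel density, two independent images with $d$ i.i.d. pixels collide at least $(251/227-o(1))^d$ times as often as under a uniform grid with equally many levels. For uniform images, a slightly coarser grid has both fewer collisions and better absorption of small perturbations.

These results follow from a new unconditional bound for the primes $p_1<p_2<\cdots$:
$$\sum_{p_n\le N}(p_{n+1}-p_n)^2\ \ge\ \Big(\frac{251}{227}-o(1)\Big)N\ln N,\qquad \frac{251}{227}=1.1057\ldots$$
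The trivial constant is $1$, and the best earlier constant we have found is $1.0071\ldots$. More generally, for every fixed $r$, the variance of $(p_{n+r}-p_n)/\ln N$ eventually exceeds $r/10$. This is the conjectured order of growth in $r$.

## 1 Introduction

Kaul et al. [8] detect adversarial images by comparing a learned embedding with a prime-quantized copy of the input. They support the choice of quantizer with two guarantees. Small perturbations are *absorbed* inside prime gaps (their Proposition 1). Independent images rarely *collide*: for uniform pixels the probability is at most $(G_k/N)^d$, where $G_k$ bounds the largest prime gap below $N$ (their Lemma 2).

One might hope to replace the largest gap by the mean gap $\ln N$. The primes would then be as efficient as an evenly spaced grid. Whether this is possible depends on the variance of prime gaps. That variance is conjectured to be $1$ in units of the mean gap, but the known lower bounds are below $0.01$.

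**Main idea.** Sieve methods show that the *number* of primes in a short window fluctuates. This says little about the *gaps*, because a few dense clusters could produce all of the fluctuation. We therefore study the reciprocal of a smoothed prime count, which clusters cannot inflate. A sieve weight bounds its mean from below, and a deterministic inequality bounds it from above in terms of the gaps.

**Contributions.**

(i) We raise the lower bound for the variance of normalized prime gaps from about $0.007$ to $24/227>0.105$. We also obtain a bound linear in $r$ for gaps spanning $r$ primes (Theorem 1).

(ii) We deduce an exponential collision penalty for prime quantization, valid for every key (Theorem 2).

(iii) We give a uniform grid that beats prime quantization on collisions and on small-perturbation absorption at once (Theorem 3).

## 2 Related Work

**Lower bounds for the mean square gap** go back to an idea of Erdős [4]: a sieve bound for prime pairs prevents the gaps from concentrating at one value. If that bound is $B$ times the Hardy–Littlewood prediction, Cheer and Goldston [3] obtain the constant $1+1/(12B^2)$. Bazzanella, Languasco and Zaccagnini [1, Theorem 3] refine this to $1.00715\ldots$ with $B=3.454$. Better values of $B$ help little. Even with the prime tuples conjecture and $B=1$, these two arguments yield $13/12$ and $1.0909\ldots$ [1].

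**Upper bounds** for $\sum_{p_n\le N}(p_{n+1}-p_n)^2$ include Stadlmann's $O_\varepsilon(N^{1.23+\varepsilon})$ [11] and, under the Riemann Hypothesis, Selberg's $O(N\ln^3N)$ [10]. The expected size is $2N\ln N$; see the survey [5].

**Sieve weights** underlie the second-moment method of Bombieri and Davenport [2]. Goldston and Yıldırım [7] tested primes against squares of sums of truncated divisor sums in order to find small gaps. We use their form of weight and their correlation formulas. A recent preprint [9] proves that, for every $C$, a positive proportion of gaps exceed $C\ln p_n$. Its statement leaves the proportion unspecified.

*What is new here is the use of such weights to bound a negative moment, and the inequality that converts this moment into gap variance.*

## 3 Preliminaries

Write $L=\ln N$ and $m=\pi(N)\sim N/L$. All limits are as $N\to\infty$, and $N$ need not be a power of ten. The normalized $r$-step gaps are
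$$g_{n,r}=\frac{p_{n+r}-p_n}{rL}.$$

**Definition 1 (Prime quantization [8]).** For $x\in[0,1]$, round $\lfloor Nx\rfloor$ to a prime $p\le N$, downward if the key bit is $0$ and upward if it is $1$. Output $p/N$. Applying this to each pixel with a key $b\in\{0,1\}^d$ defines $T^{(b)}$.

We use the conventions that primes round to themselves, and that the nearest available prime is used when none lies in the required direction. Each pixel map then has $m$ fibres, which are intervals that we call *cells*. For $1<n<m$, the cell with output $p_n/N$ is
$$\Big[\frac{p_n}N,\frac{p_{n+1}}N\Big)\ \text{ for bit }0,\qquad \Big[\frac{p_{n-1}+1}N,\frac{p_n+1}N\Big)\ \text{ for bit }1. \tag{1}$$
Let $U_M$ be the quantizer with $M$ equal cells per pixel.

**Definition 2 (Collision and absorption).** Let $x,x'$ be independent images whose pixels are i.i.d. with density $f$. For a quantizer $Q$ and a fixed perturbation $\eta\in\mathbb R^d$, set
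$$\mathrm{Col}(Q)=\Pr[Q(x)=Q(x')],\qquad \mathrm{Abs}(Q,\eta)=\Pr[Q(x+\eta)=Q(x)],$$
where $x+\eta$ is clipped to $[0,1]^d$.

**Example 1.** Take $N=100$, one uniform pixel and bit $0$. The squared lengths of the $25$ cells sum to $\mathrm{Col}(T^{(0)})=0.0478$, whereas $\mathrm{Col}(U_{25})=0.04$.

**Problem statement.** How much of this excess must persist as $N\to\infty$?

## 4 A Smoothed Prime Counter

Let $\omega(t)=\max(1-|t|,0)$. For fixed $r$, put $H=rL$ and
$$\nu(t)=\frac1r\sum_p\omega\Big(\frac{p-t}{H}\Big). \tag{2}$$
For points with exact spacing $L$, this count would be identically $1$. We measure deviations of counts and of gaps by
$$\Phi(y)=\frac{(y-1)^2}{y+\frac12}=y-\frac52+\frac{9/4}{y+\frac12},\qquad 
\Psi(g)=\begin{cases}(g-1)^2,&0\le g\le2,\\ 2g-3,&g\ge2.\end{cases} \tag{3}$$
On $[0,\infty)$ the function $\Phi$ is convex and $8$-Lipschitz, and it decreases on $[0,1]$.

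**Dense clusters.** A cluster of $j$ points adds about $j$ to the sum of $\Psi$ over the gaps, but about $j^2$ to the squared count. This is why $\Phi$ grows only linearly.

**Sparse windows.** Since $\nu$ has mean $1+o(1)$, the mean of $\Phi(\nu)$ is governed by the mean of $1/(\nu+\frac12)$. For any real weight $W$, Cauchy–Schwarz gives
$$\mathbb E\,\frac1{\nu+\frac12}\ \ge\ \frac{(\mathbb EW)^2}{\mathbb E[(\nu+\frac12)W^2]}. \tag{4}$$
The denominator involves only one prime at a time, so it can be estimated unconditionally when $W$ is built from short divisor sums.

## 5 Lower Bounds for Gaps and Collisions

Proofs are given in Appendices A–C.

### 5.1 Two Bounds for the Smoothed Count

The first bound holds for arbitrary point sets.

**Lemma 1 (Counts are controlled by gaps).** *Let $(a_n)_{n\in\mathbb Z}$ be strictly increasing and unbounded in both directions. For every bounded interval $I$,*
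$$\int_I\Phi\Big(\sum_n\omega(t-a_n)\Big)\,dt\ \le\sum_{n:\ \mathrm{dist}([a_n,a_{n+1}],I)\le1}\Psi(a_{n+1}-a_n).$$

The second bound is arithmetic. Define
$$c_r=1+\frac{24}{216r+11},\qquad\text{so that}\quad c_1=\frac{251}{227},\quad c_2=\frac{467}{443}.$$

**Lemma 2 (Negative moment).** *Fix an integer $r\ge1$ and $0<\alpha<\beta\le1$. Then*
$$\int_{\alpha N}^{\beta N}\Phi(\nu(t))\,dt\ \ge\ (c_r-1-o(1))(\beta-\alpha)N.$$

### 5.2 The Variance of Prime Gaps

**Theorem 1 (Gap variance).** *Fix an integer $r\ge1$ and $0\le\alpha<\beta\le1$. Then*
$$\sum_{\alpha N<p_n\le\beta N}g_{n,r}\min(g_{n,r},4)\ \ge\ (c_r-o(1))(\beta-\alpha)\frac NL. \tag{5}$$
*In particular,*
$$\liminf_{N\to\infty}\frac1{\pi(N)}\sum_{p_n\le N}\Big(\frac{p_{n+r}-p_n}{\ln N}\Big)^2\ \ge\ r^2+\frac{24r^2}{216r+11}\ >\ r^2+\frac r{10}.$$
*Under the Elliott–Halberstam conjecture, $c_r$ may be replaced by $1+24/(108r+11)$.*

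**Remarks.** The normalized difference $(p_{n+r}-p_n)/\ln N$ has mean $r+o(1)$, and the Poisson model predicts the second moment $r^2+r$. Theorem 1 therefore recovers more than a tenth of the predicted variance for every $r$. The truncation in (5) shows that the excess cannot come from huge gaps of negligible total length. It is also what allows us to handle discontinuous pixel densities.

### 5.3 Image-Level Collisions

**Theorem 2 (Collision penalty).** *Fix a probability density $f\in L^2[0,1]$. For every $d$ and every key $b$,*
$$\mathrm{Col}(T^{(b)})\ \ge\ \Big((c_1-o(1))\frac{\|f\|_2^2}{m}\Big)^d\ \ge\ (c_1-o(1))^d\,\mathrm{Col}(U_m).$$
*The $o(1)$ depends only on $f$ and $N$. If the two images are quantized with independent uniformly random keys, the same bounds hold with $c_2$ in place of $c_1$.*

**Remarks.** For uniform pixels and large $N$, the quantity $G_k$ in [8, Lemma 2] cannot be replaced by anything below $1.1057\ln N$. In the other direction, the per-pixel collision probability is at most $\|f\|_\infty^2$ times the sum of the squared cell lengths. So $G_k$ can be replaced by $O_\varepsilon(N^{0.23+\varepsilon})$ using [11], and by $O(\ln^3N)$ under the Riemann Hypothesis using [10].

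### 5.4 Absorption and Collisions Together

**Theorem 3 (A better uniform grid).** *Let the pixels be uniform and let $M=\lfloor0.95\,m\rfloor$. There is an absolute constant $\varepsilon_0>0$ such that, for all large $N$, every $d$ and every key $b$,*
$$\mathrm{Col}(U_M)\le0.96^{\,d}\,\mathrm{Col}(T^{(b)}),$$
*and, whenever $\|\eta\|_\infty\le\varepsilon_0L/N$,*
$$\mathrm{Abs}(U_M,\eta)\ \ge\ e^{m\|\eta\|_1/25}\,\mathrm{Abs}(T^{(b)},\eta).$$

## 6 Comparison of Constants

The table lists values of $c$ in $\sum_{p_n\le N}(p_{n+1}-p_n)^2\ge(c-o(1))N\ln N$, with decimals truncated.

| Source | Hypothesis | $c$ |
|---|---|---|
| Prime number theorem | none | 1 |
| Cheer–Goldston [3], with $B=3.454$ | none | 1.0069 |
| Bazzanella–Languasco–Zaccagnini [1] | none | 1.0071 |
| **Theorem 1** | **none** | **1.1057** |
| Theorem 1 | Elliott–Halberstam | 1.2016 |
| Expected value [5] | conjectural | 2 |

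## 7 Conclusion

Uneven prime spacing raises the collision probability by a factor of at least $1.1057$ per pixel at high resolution, and no key removes this loss. The proof gives a lower bound of the conjectured order for the variance of prime gaps at every fixed step length.

## 8 Limitations and Scope

Our bounds are asymptotic in $N$, and we give no explicit threshold. They compare quantizers and do not evaluate the detector of [8]. Collisions remain exponentially rare under both quantizers. The absorption comparison covers only perturbations below a fixed fraction of the mean cell length.

We do not claim that $c_r$ is optimal. However, the moments we use cannot by themselves give a constant above $1+1/(4r)$. To see this, take a Poisson process $\Pi$ of intensity $4$ and keep every fourth point, with a uniformly random phase. Let the kept points model the primes, and let mass $\frac14$ at each point of $\Pi$ model the divisor sum. Given $\Pi$, each point is kept with probability $\frac14$. The Poisson moment formula then reproduces the limits (8) below at $\theta=\frac14$, and their analogues for other windows. Yet the $r$-step gaps are sums of $4r$ independent exponentials of mean $\frac14$, and have variance $r/4$.

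## Appendix A: Proof of the Deterministic Inequality

**Roadmap.** We distribute the numerator and denominator of $\Phi$ among the gaps. Counts above $1$ are charged to short gaps, and counts below $1$ to long gaps.

**Proof of Lemma 1.** Put $y(t)=\sum_n\omega(t-a_n)$ and $J_n=[a_n,a_{n+1})$. Define
$$
\begin{aligned}
e_n(t)&=\omega(t-a_n)\mathbf 1[t\ge a_n]+\omega(t-a_{n+1})\mathbf 1[t<a_{n+1}]-\mathbf 1_{J_n}(t),\\
w_n(t)&=\tfrac12\big(\omega(t-a_n)+\omega(t-a_{n+1})+\mathbf 1_{J_n}(t)\big).
\end{aligned}
$$
The sums over $n$ are locally finite, and
$$\sum_ne_n=y-1,\qquad\sum_nw_n=y+\tfrac12.$$

Call $J_n$ *short* if its length is below $1$, and *long* otherwise. For a short gap, $e_n\ge0$, and $e_n$ vanishes at distance more than $1$ from $J_n$. For a long gap, $e_n\le0$, and $e_n$ vanishes outside $J_n$. In both cases $e_n=0$ wherever $w_n=0$, and there we set $e_n^2/w_n=0$.

If $y(t)\ge1$, then $0\le y(t)-1\le\sum_{\text{short}}e_n(t)$. By Cauchy–Schwarz,
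$$\Phi(y(t))\le\sum_{\text{short}}\frac{e_n(t)^2}{w_n(t)}.$$

If $y(t)<1$, choose $n$ with $t\in J_n$. The two endpoints of $J_n$ contribute $1+e_n(t)$ to the count, so $0\le1+e_n(t)\le y(t)<1$. Hence $J_n$ is long and $\Phi(y(t))\le\Phi(1+e_n(t))$.

It therefore suffices to prove, for a gap of length $g$, that
$$\int_{\mathbb R}\frac{e_n^2}{w_n}\le\Psi(g)\quad(g<1),\qquad\int_{J_n}\Phi(1+e_n)\le\Psi(g)\quad(g\ge1). \tag{6}$$

*(i) Short gaps.* Let $\varepsilon=1-g$. On $J_n$ we have $e_n=\varepsilon$ and $w_n=(2+\varepsilon)/2$. On each side of $J_n$, the value $u=e_n$ falls from $\varepsilon$ to $0$ with unit slope, and $w_n=u+g/2$ while $u>0$. Thus
$$\int\frac{e_n^2}{w_n}=\frac{2g\varepsilon^2}{2+\varepsilon}+2\int_0^\varepsilon\frac{u^2}{u+g/2}\,du.$$
The function $u/(u+g/2)$ is concave, and the probability density $2u/\varepsilon^2$ on $[0,\varepsilon]$ has mean $2\varepsilon/3$. By Jensen's inequality, the last term is at most $\varepsilon^2\cdot4\varepsilon/(3+\varepsilon)$. Therefore
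$$\int\frac{e_n^2}{w_n}\le\varepsilon^2\Big(1-\frac{3\varepsilon}{2+\varepsilon}+\frac{4\varepsilon}{3+\varepsilon}\Big)\le\varepsilon^2,$$
because $4(2+\varepsilon)\le3(3+\varepsilon)$ for $\varepsilon\le1$.

*(ii) Long gaps.* Let $g=1+x$. For $0\le s<g$,
$$-e_n(a_n+s)=\min(s,\,g-s,\,x,\,1).$$
Also, for $0\le u\le1$,
$$\Phi(1-u)=\frac{u^2}{\frac32-u}=\sum_{j\ge2}\Big(\frac23\Big)^{j-1}u^j.$$
For $x\le1$, the second integral in (6) is therefore
$$(1-x)\Phi(1-x)+2\int_0^x\Phi(1-u)\,du=\frac23x^2+\sum_{j\ge2}\Big(\frac23\Big)^{j-1}\Big(\frac23-\frac{j-1}{j+1}\Big)x^{j+1}.$$
The terms with $j\ge5$ are nonpositive, so this is at most
$$\Big(\frac23+\frac29+\frac2{27}+\frac8{405}\Big)x^2=\frac{398}{405}x^2\le\Psi(g).$$
For $x>1$, the integral equals its value at $x=1$ plus $(g-2)\Phi(0)$. This is at most $1+2(g-2)=\Psi(g)$. ∎

## Appendix B: Proofs for Prime Gaps

**Roadmap.** We state two known results, extend the second to weighted sums, and evaluate (4). Combining the outcome with Lemma 1 gives Theorem 1.

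Fix $r$ and $0<\alpha<\beta\le1$. Let $\mathbb E$ denote the average over integers $n\in(\alpha N,\beta N]$. Let $\Lambda$ be the von Mangoldt function, and put
$$\Lambda_R(n)=\sum_{q\mid n,\ q\le R}\mu(q)\ln\frac Rq,\qquad 
\mathfrak S(\mathcal H)=\prod_p\Big(1-\frac{v_p(\mathcal H)}p\Big)\Big(1-\frac1p\Big)^{-|\mathcal H|}.$$
Here $v_p(\mathcal H)$ is the number of residue classes modulo $p$ that the set $\mathcal H$ meets.

**Fact A (Goldston–Yıldırım [7, Propositions 1 and 2]).** *Fix $0<\theta<\frac14$ and let $R=N^\theta$. Let each of $F_1,\dots,F_j$ be $\Lambda$ or $\Lambda_R$, with at most one $\Lambda$ and at most two $\Lambda_R$. Uniformly for integers $|h_i|\le H$, not necessarily distinct,*
$$\mathbb E\prod_{i=1}^jF_i(n+h_i)=(\mathfrak S(\mathcal H)+o(1))(\ln R)^{j-|\mathcal H|},\qquad\mathcal H=\{h_1,\dots,h_j\}. \tag{7}$$
*Under the Elliott–Halberstam conjecture, any fixed $0<\theta<\frac12$ is allowed.*

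The cited propositions use positive shifts and initial segments of the integers. Translating $n$ and subtracting two such sums gives (7). The case of a single factor $\Lambda$ is the prime number theorem.

**Fact B (Gallagher [6]).** *For fixed $s$, the sum of $\mathfrak S$ over ordered $s$-tuples of distinct elements of an interval of $K$ integers is $(1+o(1))K^s$ as $K\to\infty$.*

The following weighted form is routine.

**Lemma 3.** *For continuous $F:[-1,1]^s\to[0,1]$,*
$$H^{-s}\sum_{\substack{|h_i|\le H\\ \text{distinct}}}F(h/H)\,\mathfrak S(\{h_1,\dots,h_s\})\longrightarrow\int F.$$

*Proof.* For $h\in\mathbb Z^s$, let $\sigma_p(h)=(1-v_p/p)(1-1/p)^{-s}\ge0$. A uniformly random tuple modulo $p$ misses a given class with probability $(1-1/p)^s$, so $\sigma_p$ has mean $1$. By the Chinese remainder theorem, $\mathfrak S_z=\prod_{p\le z}\sigma_p$ is periodic with mean $1$. For fixed $z$, tuples with repeated entries contribute $O_z(H^{s-1})$. So the claim holds with $\mathfrak S_z$ in place of $\mathfrak S$.

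Since $v_p\le s$, we have $\sigma_p\ge1-O_s(p^{-2})$. Hence $\mathfrak S\ge(1-O_s(1/z))\mathfrak S_z$ on distinct tuples. Letting $z\to\infty$ shows that the lower limit is at least $\int F$. Applying this to $1-F$ and subtracting from Fact B bounds the upper limit. ∎

**Proof of Lemma 2.** Fix $\theta$ as in Fact A, and put $\kappa=(\ln R)/H=\theta/r$. Define
$$Y(n)=\frac1H\sum_h\omega(h/H)\Lambda_R(n+h),\qquad Z(n)=\frac1H\sum_h\omega(h/H)\Lambda(n+h).$$

*Moments.* Expand a product of $j$ such sums, and group the terms according to which shifts coincide. By (7) and Lemma 3, a pattern with $s$ distinct shifts of multiplicities $j_1,\dots,j_s$ contributes $\kappa^{j-s}\prod_i\int\omega^{j_i}+o(1)$. We have $\int\omega=1$, $\int\omega^2=\frac23$ and $\int\omega^3=\frac12$. Hence
$$\mathbb EY,\ \mathbb EZ\to1,\qquad\mathbb EY^2,\ \mathbb E[ZY]\to1+\frac{2\kappa}3,\qquad\mathbb E[ZY^2]\to1+2\kappa+\frac{\kappa^2}2. \tag{8}$$

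*The weight.* Take $W=1-\lambda(Y-1)$ with $\lambda=4/(6+3\kappa)$. By (8), $\mathbb EW\to1$ and
$$\mathbb E\big[(Z+\tfrac12)W^2\big]\to\frac32-\frac{4\kappa}3\lambda+\Big(\kappa+\frac{\kappa^2}2\Big)\lambda^2=\frac{54+11\kappa}{36+18\kappa}.$$
Every prime counted by $\nu(n)$ satisfies $\ln p\ge(1-o(1))L$, and $\Lambda\ge0$. Thus $\nu(n)\le(1+o(1))Z(n)$ uniformly in $n$. Also $\mathbb E\nu\to1$ by the prime number theorem. Now (3) and (4) give
$$\liminf\mathbb E\,\Phi(\nu)\ \ge\ -\frac32+\frac94\cdot\frac{36+18\kappa}{54+11\kappa}=\frac{24\kappa}{54+11\kappa}.$$
The left side does not depend on $\theta$. Letting $\theta\uparrow\frac14$ gives $24/(216r+11)$. Under Elliott–Halberstam, letting $\theta\uparrow\frac12$ gives $24/(108r+11)$.

*From sums to integrals.* Each prime contributes at most $2$ to the total variation of $\nu$. So $\Phi(\nu)$ has total variation $O(N/L)$ on $[0,N+1]$, and its maximum is $O(L)$. Its integral over $[\alpha N,\beta N]$ therefore differs from its sum over the integers there by $o(N)$. ∎

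**Proof of Theorem 1.** The summands in (5) are nonnegative, so the case $\alpha=0$ follows by letting $\alpha\downarrow0$. Assume $\alpha>0$.

For $0\le j<r$, let
$$\nu_j(t)=\sum_{n\equiv j\ (\mathrm{mod}\ r)}\omega\Big(\frac{p_n-t}H\Big).$$
Then $\nu=\frac1r\sum_j\nu_j$, so $\Phi(\nu)\le\frac1r\sum_j\Phi(\nu_j)$ by convexity. Apply Lemma 1 to each sequence $(p_n/H)_{n\equiv j}$, extended to the left by the negative integers. The extension has no effect for large $N$. The gaps of these sequences are the numbers $g_{n,r}$, and $H/r=L$. Thus
$$\int_{\alpha N}^{\beta N}\Phi(\nu)\le L\sum{}'\,\Psi(g_{n,r}), \tag{9}$$
where the sum is over those $n$ for which $[p_n,p_{n+r}]$ is within distance $H$ of $[\alpha N,\beta N]$.

Only $O(H)$ of these indices have $p_n\notin(\alpha N,\beta N]$. Since $p_{n+r}/p_n\to1$, their intervals lie within $o(N)$ of $\alpha N$ or $\beta N$. These intervals cover almost every point at most $r$ times, so their total length is $o(N)$. As $\Psi(g)\le1+2g$, they contribute $o(N)$ to the right side of (9). Lemma 2 now gives
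$$\sum_{\alpha N<p_n\le\beta N}\Psi(g_{n,r})\ge(c_r-1-o(1))(\beta-\alpha)\frac NL.$$

Over the same range, both $\sum1$ and $\sum g_{n,r}$ equal $(\beta-\alpha+o(1))N/L$, by the prime number theorem and telescoping. Finally, $\Psi(g)+2g-1$ equals $g^2$ for $g\le2$ and $4g-4$ for $g\ge2$, so it is at most $g\min(g,4)$. Summing this inequality proves (5). The conditional statement follows in the same way. ∎

## Appendix C: Proofs for Quantization

**Roadmap.** We bound the collision probability from below by a truncated quadratic form, which reduces Theorem 2 to step functions. Theorem 3 then follows by counting cell boundaries.

**Proof of Theorem 2.** All the probabilities factor over pixels, so we may take $d=1$. There are three cases: bit $0$, bit $1$, and an independent fair bit for each image. Put $c=c_1$ in the first two cases and $c=c_2$ in the third.

Let $\varphi_n(x)$ be the probability that input $x$ gives output $p_n/N$. Then $\sum_n\varphi_n=1$, and the collision probability is $\sum_n(\int f\varphi_n)^2$. Put $\gamma_n=(N/L)\int\varphi_n$. By (1), for $1<n<m$ the three cases give, respectively,
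$$\gamma_n=g_{n,1},\qquad\gamma_n=g_{n-1,1},\qquad\gamma_n=g_{n-1,2}.$$

For real $u\in L^2[0,1]$, define
$$A_N(u)=\frac NL\sum_{n:\ \gamma_n>0}\min\Big(1,\frac4{\gamma_n}\Big)\Big(\int u\varphi_n\Big)^2.$$
The collision probability is at least $(L/N)A_N(f)$, and $\sqrt{A_N}$ is a seminorm. By Cauchy–Schwarz, $(\int u\varphi_n)^2\le(L/N)\gamma_n\int u^2\varphi_n$. Hence
$$A_N(u)\le4\|u\|_2^2. \tag{10}$$

Suppose that $u$ is a step function, equal to $v$ on one of its steps $(\alpha,\beta)$. Fix a small $\delta>0$. For large $N$, if $p_n$ or $p_{n-1}$ lies in $((\alpha+\delta)N,(\beta-\delta)N]$, then $\varphi_n$ is supported in $(\alpha,\beta)$. Each such index contributes $(L/N)v^2\gamma_n\min(\gamma_n,4)$ to $A_N(u)$. By Theorem 1, these contributions total at least $(c-o(1))v^2(\beta-\alpha-2\delta)$. Summing over the steps and letting $\delta\downarrow0$ gives
$$\liminf A_N(u)\ge c\|u\|_2^2.$$

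By (10) and the triangle inequality,
$$\liminf\sqrt{A_N(f)}\ge\sqrt c\,\|u\|_2-2\|f-u\|_2.$$
Step functions are dense in $L^2$, so $\liminf A_N(f)\ge c\|f\|_2^2$. Since $L/N\sim1/m$, this proves the first inequality of the theorem. The second follows from $\mathrm{Col}(U_m)\le\|f\|_2^2/m$, which is Cauchy–Schwarz on each cell. ∎

**Proof of Theorem 3.** For uniform pixels, $\mathrm{Col}(U_M)=M^{-d}$. The first claim follows from Theorem 2, because $1/(0.95\,c_1)<0.953$.

For the second claim we use the classical sieve bound, as in [4],
$$\#\{p\le N:\ p+h\text{ is prime}\}\ll\mathfrak S(\{0,h\})\frac N{L^2}\qquad(h\text{ even},\ 2\le h\le L),$$
together with $\sum_{1\le h\le y}\mathfrak S(\{0,h\})\ll y$. These show that $O(\varepsilon_0m+1)$ prime gaps below $N$ are shorter than $\varepsilon_0L$, with an absolute implied constant. Choose $\varepsilon_0\le\frac12$ so small that, for large $N$ and either bit, at least $0.99m$ interior cells have length at least $\varepsilon_0L/N$.

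Consider pixel $j$ and put $s=m|\eta_j|$, which is below $1$ for large $N$. Each of those cells loses a subinterval of length $|\eta_j|$ under the shift. So prime quantization absorbs the shift with probability at most $1-0.99s$. The grid $U_M$ absorbs it with probability at least $1-M|\eta_j|\ge1-0.95s$. Finally,
$$1-0.99s\le(1-0.95s)(1-0.04s)\le(1-0.95s)\,e^{-s/25}.$$
Multiplying over the $d$ independent pixels proves the claim. ∎
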